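# Exact Minimax Risk of Variable Bandwidth Selection in Varying-Coefficient Models with Many Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a varying-coefficient model, one variable bandwidth is often used for all $p$ coefficient functions. We show that, with a suitable smoother, this is asymptotically minimax, including the constant, when $p\to\infty$, however slowly, and $p/n\to0$. The index is scalar, the design is regular and sub-Gaussian, the errors are normal, and the $s$th derivative of the coefficient vector lies in an $L_r$ ball, $1\le r\le2$. For every integer $s\ge1$ we express the minimax prediction risk through the best constant in an eigenvalue inequality. A single data-driven estimator attains it without knowing $s$, $r$ or the radius. For $r<2$ the balls are spatially inhomogeneous and are not ellipsoids. Nevertheless, the constant equals Pinsker's constant for every $s$ and every $r\in[5/3,2]$. It becomes strictly larger below a threshold $r_s\in(18/17,5/3]$. If $r<2$ and $p$ stays bounded, no estimator attains these constants.

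*AMS subject classifications:* primary 62G08; secondary 62C20, 62G20, 34L15.

*Key words and phrases:* varying-coefficient models, variable bandwidth, spatial adaptation, Pinsker's constant, Lieb–Thirring inequality.

## 1. INTRODUCTION

A curve whose roughness changes from place to place calls for an amount of smoothing that changes with it. Fan and Gijbels (1995) gave a practical rule for choosing such a variable bandwidth. Lepski *et al.* (1997) and Lepski (2015) showed that data-driven variable bandwidths attain optimal rates over spatially inhomogeneous classes.

Consider the varying-coefficient model (Hastie and Tibshirani, 1993)

$$Y=X^T\mathbf a(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad \operatorname{Var}(\varepsilon\mid U,X)=\sigma^2(U), \tag{1.1}$$

where $X\in\mathbb R^p$ and $U$ has density $f$ on $[0,1]$. Put $\Omega(u)=E(XX^T\mid U=u)$ and $|v|_u^2=v^T\Omega(u)v$. Zhang and Lee (2000) fitted local polynomials of odd degree $s-1$, with one variable bandwidth for all coefficients, under the criterion

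$$\operatorname{MSE}(\hat{\mathbf a})=E\|\hat{\mathbf a}-\mathbf a\|_*^2,\qquad \|\mathbf b\|_*^2=\int_0^1|\mathbf b(u)|_u^2f(u)\,du .$$

They showed that the leading part of the error at $u$ is

$$c_1h^{2s}|\mathbf a^{(s)}(u)|_u^2+c_2\frac{p\,\sigma^2(u)}{nhf(u)}, \tag{1.2}$$

with kernel constants $c_1,c_2$, and they estimated its minimizer under additional smoothness.

This leaves the main question about the method open. On the irregular curves for which it is meant, can a common variable bandwidth do as well as the best of *all* estimators, and what is the best possible error?

The standard classes of such curves are $L_r$ balls for the $s$th derivative with $r<2$. On them, already in scalar regression, linear estimators miss the optimal rate (see Donoho and Johnstone, 1998). Exact constants are known for ellipsoids, that is, for $r=2$ (Pinsker, 1980; Nussbaum, 1985; Efromovich and Pinsker, 1996), also when finitely many jumps are added (Oudshoorn, 1998). Donoho and Johnstone (1998) characterized the asymptotic risk over Besov bodies. These are defined through wavelet coefficients, so their constants do not transfer to balls defined through derivatives. For model (1.1), Klopp and Pensky (2015) and Benhaddou *et al.* (2026) obtained minimax rates. We know of no published exact constant under integrated squared error for the derivative balls with $r<2$.

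We answer the question when $p\to\infty$ and $p/n\to0$, under the conditions of Section 3. A common data-driven variable bandwidth is then exactly minimax for all $s$ and all $r\in[1,2]$. For $r\ge5/3$ the minimax constant is Pinsker's, although the class is not an ellipsoid. Near $r=1$ it is strictly larger, because roughness that oscillates on the scale of the bandwidth makes estimation harder. The explicit constant comes from a sharp eigenvalue inequality for weighted differential operators of every even order.

Several ingredients are borrowed. Our smoother applies the filter of Pinsker (1980) and Speckman (1985) to a spatially varying penalty, as used by Pintore *et al.* (2006). Smoothing raw least squares estimates follows Fan and Zhang (2000). Writing an $L_r$ ball as a union of ellipsoids is a known device (Micchelli and Pontil, 2005). That a scale shared by many coordinates is cheap to learn is familiar from block shrinkage (Donoho *et al.*, 2013). We also use the partitions of Birman and Solomyak (1967) and penalized selection as in Barron (1991). The eigenvalue inequality is of Lieb–Thirring type, and its proof refines the trace argument of Berezin (1972). Its failure near $r=1$ uses the mechanism of Peierls (1955); see Frank *et al.* (2020) for periodic competitors in the Schrödinger problem.

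Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples, and Section 5 contains the proofs.

## 2. ESTIMATION METHOD AND BANDWIDTH SELECTION PROCEDURE

We first define the smoothers. Fix an integer $s\ge1$, and let $\Pi$ be the projection of $L_2[0,1]$ onto the polynomials of degree less than $s$. Put

$$\eta_t=(1-\Pi)\frac{(\cdot-t)_+^{s-1}}{(s-1)!}.$$

The map $t\mapsto\eta_t$ is continuous in $L_2$, and $\|\eta_t\|_2\le1$. For a finite measure $m$ on $[0,1]$, define $K_m:L_2(m)\to L_2[0,1]$ and $G_m$ by

$$K_mv=\int\eta_t\,v(t)\,m(dt),\qquad G_m=K_mK_m^*=\int\eta_t\otimes\eta_t\,m(dt).$$

We identify a measure with its density when it has one. With $\varphi(\mu)=(1-\mu^{-1/2})_+$ and $F=\varphi^2$, let

$$S_m=\Pi+\varphi(G_m),\qquad D(m)=\operatorname{tr}F(G_m). \tag{2.1}$$

Then $0\le S_m\le1$ and $\operatorname{tr}S_m^2=s+D(m)$.

The *smoother of order $s$ with variable bandwidth $h(\cdot)$* is $S_m$ with $m=h^{-2s}$. It multiplies an eigenfunction of the form $\int h^{2s}(y^{(s)})^2$, with eigenvalue $\lambda$, by $(1-\sqrt\lambda)_+$. For constant $h$, its periodic analogue is the kernel smoother with transfer function $(1-|h\xi|^s)_+$. We move a smoother to a subinterval by an affine change of variable, and we apply it to a vector function coordinate by coordinate.

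Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1.1). Put

$$N=n/p,\qquad \ell=\log\min(p,N),\qquad d=\lceil(\log p)^{1/2}\rceil .$$

Reserve $n_2=\lceil n/\ell\rceil$ observations for validation, and use the others for training.

*Step 1.* Divide $[0,1]$ into $2^J$ equal bins, where $J=\lfloor\log_2(N/\log^2N)\rfloor$. In each bin, regress $Y$ on $X$ by least squares using the training data, and take zero if the design is singular. This gives a step function $\tilde{\mathbf a}$.

*Step 2.* Let $\mathcal H$ be the set of pairs $(s,h)$ in which $s\le d$ and $h$ is constant on each of $d$ equal subintervals of $[0,1]$, with values in $\{2^{i/d}:i\in\mathbb Z,\ |i|\le d^2\}$. For large $p$ we have $|\mathcal H|\le p$.

A *candidate* $T$ is a partition of $[0,1]$ into $|T|$ dyadic intervals that are unions of bins, with an element of $\mathcal H$ attached to each interval. On each interval, apply the attached smoother to $\tilde{\mathbf a}$. Replace the result by zero wherever its Euclidean norm exceeds $\ell$, and call the outcome $\hat{\mathbf a}_T$.

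*Step 3.* The estimator is $\hat{\mathbf a}=\hat{\mathbf a}_{\hat T}$, where $\hat T$ minimizes

$$\frac1{n_2}\sum_{i\ \rm in\ validation}\{Y_i-X_i^T\hat{\mathbf a}_T(U_i)\}^2+\frac{\sqrt p\,|T|}{n}. \tag{2.2}$$

The criterion is additive over the intervals. It can therefore be minimized by pruning the dyadic tree, as in Donoho (1997), with at most $2N|\mathcal H|$ local fits.

## 3. MAIN ASYMPTOTIC RESULTS

Limits are taken along sequences of pairs $(n,p)$. We use the following conditions, in which $c_0$ is a fixed constant.

1. The functions $f$ and $\sigma^2$ are fixed, positive and continuous on $[0,1]$.
2. The eigenvalues of $\Omega(u)$ lie in $[c_0^{-1},c_0]$, and the functions $\Omega(\cdot)$ are equicontinuous in operator norm.
3. $E[\exp\{(v^TX)^2/c_0\}\mid U]\le2$ for all unit vectors $v$, and $E[\exp(\varepsilon^2/c_0)\mid U,X]\le2$.
4. Given $(U,X)$, the error $\varepsilon$ is normal.

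Fix an integer $s\ge1$, a number $r\in[1,2]$, a positive continuous function $g$ on $[0,1]$, and $A>0$. Let $\mathcal A$ be the class of functions $\mathbf a:[0,1]\to\mathbb R^p$ such that $\mathbf a^{(s-1)}$ is absolutely continuous and

$$\int_0^1\left\{\frac{|\mathbf a^{(s)}(u)|_u}{g(u)}\right\}^rdu\le1,\qquad |\mathbf a^{(j)}(0)|\le A\quad(0\le j<s).$$

Here $|\cdot|$ is the Euclidean norm. When $r=1$ we also allow $\mathbf a^{(s)}$ to be a vector measure, and read the integral as a weighted total variation. Define

$$w=(f\sigma^{4s}g^2)^{1/(2s+1)},\qquad \frac1\alpha=1-\frac{2}{r(2s+1)},\qquad \rho_n=\|w\|_\alpha\Big(\frac pn\Big)^{2s/(2s+1)}.$$

Finally, with $\beta=r/(2-r)\in[1,\infty]$, let

$$\kappa_{s,r}=\sup_m\frac{D(m)}{\|m\|_\beta^{1/(2s)}},\qquad C_{s,r}=(2s+1)\Big(\frac{\kappa_{s,r}}{2s}\Big)^{2s/(2s+1)}, \tag{3.1}$$

where the supremum is over nonzero bounded densities $m\ge0$.

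**THEOREM 1.** *Under conditions (1)–(3), if $p\to\infty$ and $p/n\to0$, the estimator of Section 2 satisfies*

$$\sup_{\mathbf a\in\mathcal A}\operatorname{MSE}(\hat{\mathbf a})\le\{1+o(1)\}\,C_{s,r}\,\rho_n .$$

The estimator uses none of $s,r,g,A,f,\sigma,\Omega$, so the bound holds for each of these classes with the same estimator. For the converse, let $\gamma_p=\{E(\chi_p^2/p)^{r/2}\}^{2/r}$. This number lies in $[2/\pi,1]$, tends to 1 as $p\to\infty$, and is less than 1 when $r<2$.

**THEOREM 2.** *Under conditions (1), (2) and (4), if $p/n\to0$, with $p$ bounded or not, then*

$$\inf_{\check{\mathbf a}}\sup_{\mathbf a\in\mathcal A}\operatorname{MSE}(\check{\mathbf a})\ge\{1-o(1)\}\,\gamma_p^{-1/(2s+1)}C_{s,r}\,\rho_n .$$

*The infimum is over all estimators, including those that know the class, the design distribution and $\sigma^2$.*

*Remark.* Under (1)–(4), with $p\to\infty$ and $p/n\to0$, the minimax risk is thus asymptotic to $C_{s,r}\rho_n$. For $r<2$ and bounded $p$ the constant is strictly larger. A diagonal argument in Theorem 1 shows, however, that for each $\delta>0$ the estimator is asymptotically within a factor $1+\delta$ of minimax for every sufficiently large fixed $p$.

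It remains to evaluate (3.1). Put

$$\kappa_s=\frac{2s^2}{\pi(s+1)(2s+1)},\qquad P_s=(2s+1)^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)}\Big\}^{2s/(2s+1)}.$$

The number $P_s$ is Pinsker's constant, and $C_{s,r}=P_s$ exactly when $\kappa_{s,r}=\kappa_s$.

**THEOREM 3.** *Let $s\ge1$ be any integer.*

(i) *Every nonnegative $m\in L_5[0,1]$ satisfies the sharp inequality*

$$D(m)\le\kappa_s\|m\|_5^{1/(2s)}. \tag{3.2}$$

(ii) *There is a number $r_s\in(18/17,\,5/3]$ such that $C_{s,r}=P_s$ for $r_s\le r\le2$, and $C_{s,r}>P_s$ for $1\le r<r_s$.*

(iii) *For all $r\in[1,2]$,*

$$1\le\frac{C_{s,r}}{P_s}\le\Big(2^{-1/s}\,\frac{4s+1}{4s-2}\Big)^{2s/(2s+1)}.$$

Combining the three theorems, under (1)–(4) with $p\to\infty$ and $p/n\to0$,

$$\inf_{\check{\mathbf a}}\sup_{\mathbf a\in\mathcal A}\operatorname{MSE}(\check{\mathbf a})\sim\sup_{\mathbf a\in\mathcal A}\operatorname{MSE}(\hat{\mathbf a})\sim P_s\|w\|_\alpha\Big(\frac pn\Big)^{2s/(2s+1)},\qquad \tfrac53\le r\le2 .$$

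*Remark.* We do not determine the exact value of $r_s$. Below $r_s$ the constant is given by (3.1) and bounded by (iii), but we do not obtain a closed form.

## 4. SOME EXAMPLES

Throughout this section, conditions (1)–(4) hold, $p\to\infty$ and $p/n\to0$.

*Example 1 (inhomogeneous curvature).* Take $s=2$, $f=1$, $\sigma$ constant and $g=L$. For every $r\in[5/3,2]$, the minimax risk is asymptotic to

$$P_2\,L^{2/5}(p\sigma^2/n)^{4/5}.$$

Enlarging the $L_2$ ball to the $L_{5/3}$ ball of the same radius therefore costs nothing. Enlarging it to $r=1$, which admits kinks, has a positive cost of less than 5%. Table I gives the corresponding numbers for three orders.

**TABLE I.** Pinsker's constant and the upper bound of Theorem 3(iii), to three decimals

| $s$ | $P_s$ | Bound for $C_{s,r}$, all $r\in[1,2]$ |
|---|---|---|
| 1 | 0.424 | 0.492 |
| 2 | 0.399 | 0.418 |
| 3 | 0.387 | 0.397 |

*Example 2 (the ideal variable bandwidth).* Suppose that $|\mathbf a^{(s)}(u)|_u\le g_0(u)$ for a fixed positive continuous $g_0$, and that the initial values are bounded. Let $w_0=(f\sigma^{4s}g_0^2)^{1/(2s+1)}$. Take $r=2$ and $g=g_0(w_0/\int w_0)^{-1/2}$. Then $\mathbf a\in\mathcal A$ and $\|w\|_\alpha=\int w_0$, so

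$$\operatorname{MSE}(\hat{\mathbf a})\le\{1+o(1)\}\int_0^1\min_{h>0}\Big\{h^{2s}g_0^2(u)+\kappa_s\frac{p\sigma^2(u)}{nhf(u)}\Big\}f(u)\,du .$$

This has the form of the integrated minimum of (1.2), and it requires no derivative beyond the $s$th. For $s=2$ it equals $P_2(p/n)^{4/5}\int w_0$, with $P_2\approx0.399$. Formula (1.2) for the local linear fit with the Epanechnikov kernel gives the same expression with constant $0.436$ when $|\mathbf a''|_u=g_0$.

*Example 3 (jumps).* For $s=r=1$ and $g=L$, the class consists of curves of total variation at most $L$, with any number of jumps. The minimax risk is asymptotic to $C_{1,1}\{L^2E\sigma^4(U)\}^{1/3}(p/n)^{2/3}$, where $P_1<C_{1,1}<0.492$. The estimator that attains it is the same as in Examples 1 and 2.

## 5. PROOF OF THEOREMS

For an interval $I=[u_I,u_I+|I|)$ and a measure $m$ on $I$, define a measure on $[0,1]$ by

$$m^I(E)=|I|^{2s-1}m(u_I+|I|E).$$

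Under the unitary rescaling of $L_2(I)$ to $L_2[0,1]$, the analogue of $G_m$ on $I$ becomes $G_{m^I}$. Also $\|m^I\|_\beta=|I|^{2s-1/\beta}\|m\|_{L_\beta(I)}$. For a measure, $\|m\|_1$ denotes its mass.

**LEMMA 1.**

(a) *$D$ is nondecreasing in $m$, and $|D(m)-D(m')|\le\|G_m-G_{m'}\|_{\rm tr}$.*

(b) *If $K-K_m$ has rank at most $q$, then $|\operatorname{tr}F(KK^*)-D(m)|\le q$.*

(c) *For a density $m$ and an integer $l\ge1$, let $m^{[l]}(t)=l^{2s}m(lt\bmod1)$. Then $D(m^{[l]})\ge lD(m)$.*

(d) *The bound $D(m)\le\kappa_{s,r}\|m\|_\beta^{1/(2s)}$ holds for all nonnegative $m\in L_\beta$, and for all finite measures if $r=1$.*

(e) *Fix $\Lambda>0$ and $\delta\in(0,1)$. For large $p$, every $m$ of mass at most $\Lambda$ admits a smoother $S$ from $\mathcal H$ such that*

$$\operatorname{tr}S^2\le s+1+D(m),\qquad \|(1-S)y\|_2^2\le(1+\delta)\int v^2dm\quad\text{whenever }y^{(s)}=vm .$$

*Proof.* The function $F$ is nondecreasing and 1-Lipschitz, with values in $[0,1]$. Part (a) follows from the min–max principle and Lidskii's inequality. Part (b) follows because a perturbation of rank $q$ shifts the singular values by at most $q$ places.

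For (c), let $P$ be the projection onto the orthogonal complement of the piecewise polynomials of degree less than $s$ on $l$ equal intervals. The function $P\eta_t$ vanishes outside the interval containing $t$. Hence $PG_{m^{[l]}}P$ is unitarily equivalent to a direct sum of $l$ copies of $G_m$. Compression does not increase eigenvalues.

Next, let $\bar m$ be obtained by averaging $m$ over $d$ equal intervals. It is a bounded density with $\|\bar m\|_\beta\le\|m\|_\beta$. By uniform continuity of $t\mapsto\eta_t$, we have $\|G_m-G_{\bar m}\|_{\rm tr}\to0$ as $d\to\infty$, uniformly over masses at most $\Lambda$. With (a), this proves (d).

For (e), note that $\bar m\le d\Lambda$. For large $d$ we can round its values up to obtain $m'=h^{-2s}$ with $(s,h)\in\mathcal H$ and

$$\|m'-\bar m\|_1\le\Lambda(2^{2s/d}-1)+2^{-2sd}.$$

Thus $\|G_m-G_{m'}\|_{\rm tr}\le\delta$ for large $p$. Take $S=S_{m'}$. The trace bound follows from (a). With $H=1-\varphi(G_{m'})$ we have $(1-S)y=HK_mv$, and

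$$\|HK_m\|^2=\|HG_mH\|\le\sup_\mu\mu\{1-\varphi(\mu)\}^2+\delta=1+\delta .\qquad\square$$

In the next two proofs we write $\kappa=\kappa_{s,r}$. This is positive and finite by Theorem 3(iii), whose proof uses only Lemma 1.

Fix a small $\delta>0$. By conditions (1) and (2), we can divide $[0,1]$ into a fixed number of equal dyadic *cells* $Q$ on which $f,\sigma^2,g,\Omega$ stay within a factor $1+\delta$ of their values $f_Q,\sigma_Q^2,g_Q,\Omega_Q$ at the left endpoint. For matrices this refers to the order of quadratic forms. Define $w_Q$ and $|\cdot|_Q$ accordingly, and put $\tau_Q=p\sigma_Q^2/(nf_Q)$.

### Proof of Theorem 1

On $\mathcal A$, the Euclidean supremum and total variation of $\mathbf a$ are bounded by a fixed constant. All estimates below are uniform over $\mathcal A$.

*A good candidate.* Let $L_Q=(\int_Q|\mathbf a^{(s)}|_Q^r)^{1/r}$ and $b_Q=L_Q/g_Q$, so that $\sum_Qb_Q^r\le(1+\delta)^3$. If $L_Q>0$, let $M_Q$ minimize

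$$V_Q(M)=L_Q^2/M+\tau_Q\,\kappa\,|Q|^{1-1/(2s\beta)}M^{1/(2s)}.$$

Then $M_Q=O(N^{2s/(2s+1)})$, and

$$f_QV_Q(M_Q)=C_{s,r}N^{-2s/(2s+1)}\,w_Q|Q|^{1/\alpha}b_Q^{2/(2s+1)}. \tag{5.1}$$

On $Q$ put $m=M_Q(|\mathbf a^{(s)}|_Q/L_Q)^{2-r}$. This is a measure when $r=1$ and the constant $M_Q$ when $r=2$. We can write $\mathbf a^{(s)}=\mathbf v m$, where

$$\|m\|_{L_\beta(Q)}=M_Q,\qquad \int_Q|\mathbf v|_Q^2\,dm=L_Q^2/M_Q. \tag{5.2}$$

If $L_Q=0$, take $m=0$ on $Q$ and read these quantities as zero.

Starting from the cells, bisect an interval $I$ as long as $|I|^{2s-1}m(I)>\Lambda$. Since $m(Q)\le M_Q$, the number of bisected intervals of length $2^{-i}$ in $Q$ is at most

$$\min\{2^i,\ 2^{-i(2s-1)}M_Q/\Lambda\}.$$

Summing over $i$ gives at most $4(M_Q/\Lambda)^{1/(2s)}$. For a large fixed $\Lambda$ and all large $N$, the final partition therefore has at most $\delta N^{1/(2s+1)}$ intervals. A bisected interval is longer than $(\Lambda/M_Q)^{1/(2s-1)}$, which is at least a constant times $N^{-2/3}$. So the final intervals are unions of bins.

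Each final $m^I$ has mass at most $\Lambda$. Attach to $I$ the smoother $S_I$ given by Lemma 1(e), and call the resulting nonrandom candidate $T^*$. Apply the bias bound of the lemma to each coordinate of $\Omega_Q^{1/2}\mathbf a$. By (5.2), Lemma 1(d) and Hölder's inequality,

$$\sum_{I\subset Q}\int_I|(1-S_I)\mathbf a|_Q^2\le(1+\delta)\frac{L_Q^2}{M_Q},\qquad \sum_{I\subset Q}D(m^I)\le\kappa|Q|^{1-1/(2s\beta)}M_Q^{1/(2s)}. \tag{5.3}$$

*Its risk.* For a bin $B\subset Q$, let $\Sigma_B=\sum_{U_i\in B}X_iX_i^T$, the sum being over the training data. Let $\mathcal E$ be the event that

$$\Sigma_B\ge(1+\delta)^{-3}n|B|f_Q\Omega_Q\quad\text{for all bins}.$$

For a unit vector $v$, the $k$th moment of $(v^TX)^21\{U\in B\}$ is at most $k!\,c^k|B|$. Also $n|B|\ge p\log^2N$. Bernstein's inequality and a $1/4$-net of the unit sphere give, for some $c'>0$ depending on $\delta$,

$$P(\mathcal E^c)\le2N\,9^p\exp(-c'p\log^2N)=o(N^{-2}).$$

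By the truncation in Step 2, the loss is always $O(\ell^2)$. Hence $\mathcal E^c$ contributes $o(\rho_n)$. For large $\ell$ the truncation does not increase the loss at any point, so on $\mathcal E$ we may ignore it.

On $\mathcal E$ write $\tilde{\mathbf a}=\mathbf a+\boldsymbol\xi+\mathbf e$, where $\boldsymbol\xi=\Sigma_B^{-1}\sum_{U_i\in B}X_i\varepsilon_i$ on $B$. Fix $u_B\in B$ and put $q_i=X_i^T\{\mathbf a(U_i)-\mathbf a(u_B)\}$. On $B$,

$$\mathbf e(u)=\Sigma_B^{-1}\sum X_iq_i+\mathbf a(u_B)-\mathbf a(u),\qquad \Big|\Sigma_B^{-1}\sum X_iq_i\Big|^2\le\|\Sigma_B^{-1}\|\sum q_i^2 .$$

It follows that

$$E\Big(1_{\mathcal E}\int|\mathbf e|^2\Big)\le c\sum_B|B|(\operatorname{osc}_B\mathbf a)^2=O(N^{-1}\log^2N)=o(\rho_n).$$

The $S_I$ are contractions, so $\mathbf e$ is negligible by the triangle inequality.

Given the training design, the values $\boldsymbol\xi_B$ are independent and centered. On $\mathcal E$ they satisfy $\operatorname{tr}\{\Omega_Q\operatorname{Cov}(\boldsymbol\xi_B)\}\le(1+\delta)^4\tau_Q/|B|$. The functions $|B|^{-1/2}1_B$ are orthonormal, so the conditional mean of $\int_I|S_I\boldsymbol\xi|_Q^2$ is at most $(1+\delta)^4\tau_Q\operatorname{tr}S_I^2$. Together with (5.3), this gives

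$$\operatorname{MSE}(\hat{\mathbf a}_{T^*})\le(1+\delta)^6\sum_Qf_QV_Q(M_Q)+O(|T^*|/N)+o(\rho_n).$$

Since $2/(2s+1)=r(1-1/\alpha)$, Hölder's inequality yields

$$\sum_Qw_Q|Q|^{1/\alpha}b_Q^{2/(2s+1)}\le\Big(\sum_Qw_Q^\alpha|Q|\Big)^{1/\alpha}\Big(\sum_Qb_Q^r\Big)^{1-1/\alpha}. \tag{5.4}$$

Using (5.1) and the bound on $|T^*|$, we conclude that

$$\operatorname{MSE}(\hat{\mathbf a}_{T^*})+\sqrt p\,|T^*|/n\le\{1+O(\delta)+o(1)\}C_{s,r}\rho_n . \tag{5.5}$$

*The cost of selection.* Condition on the training data. For a candidate $T$, let

$$\Delta=\hat{\mathbf a}_T-\mathbf a,\qquad R_T=\|\Delta\|_*^2,\qquad Z_T=X^T\Delta(U)\{X^T\Delta(U)-2\varepsilon\}.$$

Then $EZ_T=R_T$, and $|\Delta|\le2\ell$ for large $\ell$. Given $U$, the two factors of $Z_T$ are sub-Gaussian with scales $O(|\Delta(U)|)$ and $O(\ell)$. Hence $E|Z_T|^k\le k!\,(c\ell^2)^{k-1}R_T$ for $k\ge2$. With $\vartheta=\ell^{-3}$, expanding the exponential gives

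$$Ee^{-\vartheta Z_T}\le\exp\{-\vartheta(1-\delta)R_T\}\quad\text{for large }\ell .$$

Let $\bar Z_T$ be the validation average of $Z_T$, and put

$$W=\max_T\{(1-\delta)R_T-\bar Z_T-\sqrt p\,|T|/n\}.$$

There are at most $(4p)^k$ candidates with $k$ intervals, and $n_2\vartheta\sqrt p/n\ge\sqrt p/\ell^4\ge\log(8p)$ for large $p$. Thus $Ee^{n_2\vartheta W}\le\sum_{k\ge1}2^{-k}=1$, and so $EW\le0$.

Criterion (2.2) equals $\bar Z_T+\sqrt p\,|T|/n$ plus a term free of $T$. Therefore

$$(1-\delta)R_{\hat T}\le\bar Z_{T^*}+\sqrt p\,|T^*|/n+W .$$

Take expectations, use (5.5), and let $\delta\to0$. $\square$

### Proof of Theorem 2

*A nearly extremal profile.* By (3.1) and Lemma 1(c), there is a bounded density $m$ such that

$$R:=\kappa\|m\|_\beta^{1/(2s)}\ge2s/\delta,\qquad D(m)\ge(1-\delta)R .$$

Define $K^0$ on $L_2(m)$ as follows. Project $v$ onto the orthogonal complement of the polynomials of degree less than $s$, multiply by $m$, and integrate $s$ times from 0. Functions in the range of $K^0$ vanish at both endpoints, together with their first $s-1$ derivatives. The operator $K^0-K_m$ has rank at most $2s$.

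Write the positive singular values of $K^0$ as $1/\omega_j$. Its singular value decomposition gives orthonormal functions $y_j$ in its range with $y_j^{(s)}=v_jm$ and $\int v_j^2m=\omega_j^2$.

The function $\Phi(z)=\sum_j(1-z\omega_j)_+^2$ is convex and differentiable on $(0,\infty)$. Lemma 1(b), applied to $m/z^2$, gives

$$\Phi(z)\le R(z^{-1/s}+\delta),\qquad \Phi(1)\ge(1-2\delta)R .$$

Comparing $\Phi'(1)$ with the chords to $z=1\pm\sqrt\delta$ shows that $\Phi'(1)=-R\{1/s+O(\sqrt\delta)\}$. Consequently

$$E_1:=\sum_j\omega_j(1-\omega_j)_+=\frac R{2s}\{1+O(\sqrt\delta)\},\qquad E_2:=\sum_j(1-\omega_j)_+=\frac{(2s+1)R}{2s}\{1+O(\sqrt\delta)\}, \tag{5.6}$$

because $E_1=-\Phi'(1)/2$ and $E_2=\Phi(1)+E_1$.

*The prior.* Choose $b_Q^r$ proportional to $w_Q^\alpha|Q|$, with $\sum_Qb_Q^r=1$. This gives equality in (5.4). Divide $Q$ into $k_Q$ tiles of length $\lambda=|Q|/k_Q$. On the tile starting at $u_0$, put

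$$\mathbf a(u)=\lambda^{-1/2}\sum_{j:\,\omega_j<1}\zeta_j\,y_j\Big(\frac{u-u_0}\lambda\Big),\qquad \zeta_j\sim\mathcal N_p\Big(0,\ \frac{1-\omega_j}{\omega_j}\,\frac{\tau_Q}{p}\,\Omega_Q^{-1}\Big),$$

independently over $j$ and over tiles. The pieces join so that $\mathbf a^{(s-1)}$ is absolutely continuous, and all initial values are zero.

Let $V=\sum_{\omega_j<1}(\omega_j^{-1}-1)v_j^2$, so that $\int Vm=E_1$. At $u=u_0+\lambda t$, the variable $|\mathbf a^{(s)}(u)|_Q^2$ is distributed as $\lambda^{-2s-1}\tau_Qm^2(t)V(t)\chi_p^2/p$. Hölder's inequality gives $\int(m^2V)^{r/2}\le(E_1\|m\|_\beta)^{r/2}$. Hence

$$E\int_Q|\mathbf a^{(s)}|_Q^r\le|Q|\big(\gamma_p\lambda^{-2s-1}\tau_QE_1\|m\|_\beta\big)^{r/2}.$$

Let $k_Q$ be the largest integer for which the right side is at most $(1-5\delta)(g_Qb_Q)^r$. Then $k_Q\asymp N^{1/(2s+1)}$. By (5.6) and $\|m\|_\beta=(R/\kappa)^{2s}$,

$$k_QR=\{1+O(\sqrt\delta)+o(1)\}\,|Q|^{1/\alpha}\Big(\frac{2s\,\kappa^{2s}g_Q^2b_Q^2}{\gamma_p\tau_Q}\Big)^{1/(2s+1)}. \tag{5.7}$$

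The integral defining $\mathcal A$ has prior mean at most $(1+\delta)^3(1-5\delta)\le1-\delta$. It is a sum of $k=\sum_Qk_Q$ independent terms. The moments of $\chi_p^2/p$ are bounded uniformly in $p$, so by Minkowski's inequality each term has $L_q$ norm $O(1/k)$ for every fixed $q\ge2$. The Marcinkiewicz–Zygmund and Markov inequalities give $P(\mathbf a\notin\mathcal A)=O(k^{-q/2})$, which is $O(N^{-4})$ for large $q$.

We may project any estimator onto a $\|\cdot\|_*$-ball of fixed radius that contains $\mathcal A$. Moreover, $E\|\mathbf a\|_*^4=O(1)$ under the prior. By the Cauchy–Schwarz inequality, the minimax risk is therefore at least the Bayes risk minus $O(N^{-2})$.

*The Bayes risk.* Given the design, we have a normal linear model for the $\zeta_j$. The posterior precision is the prior precision plus the quadratic form $\sum_i\{X_i^T\mathbf a(U_i)\}^2/\sigma^2(U_i)$. The mean of this form over the design is at most

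$$(1+\delta)^3\sum(p/\tau_Q)|\zeta_j|_Q^2,$$

where the sum runs over all tiles and all $j$. The loss form satisfies $\|\mathbf a\|_*^2\ge(1+\delta)^{-2}\sum f_Q|\zeta_j|_Q^2$.

Matrix inversion is convex and decreasing on positive definite matrices. Jensen's inequality therefore bounds the Bayes risk below by

$$(1+\delta)^{-5}\sum_Qk_Qf_Q\tau_Q\sum_{\omega_j<1}\Big(\frac{\omega_j}{1-\omega_j}+1\Big)^{-1}=(1+\delta)^{-5}\sum_Qk_Qf_Q\tau_QE_2 .$$

By (5.6), (5.7) and equality in (5.4), this equals $\{1+O(\sqrt\delta)+o(1)\}\gamma_p^{-1/(2s+1)}C_{s,r}\rho_n$. Let $\delta\to0$. $\square$

### Proof of Theorem 3

*Reduction to the circle.* For a bounded density $m$, let $K^\circ v$ be the periodic function with mean zero whose $s$th derivative is $vm-\int vm$. Put $G^\circ=K^\circ K^{\circ*}$ and $D^\circ(m)=\operatorname{tr}F(G^\circ)$. The range of $K^\circ-K_m$ consists of polynomials of degree at most $s$. By Lemma 1(b) and (c),

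$$|D(m)-D^\circ(m)|\le s+1,\qquad D(m)\le\liminf_{l\to\infty}l^{-1}D^\circ(m^{[l]}). \tag{5.8}$$

We shall also use

$$\frac1\pi\int_0^1(1-\xi^s)^2d\xi=\kappa_s,\qquad \frac1\pi\int_0^1\xi^s(1-\xi^s)\,d\xi=\frac{\kappa_s}{2s}. \tag{5.9}$$

Write $m=\theta y$ with a constant $\theta>0$. For integers $k\ne0$, let $e_k(t)=e^{2\pi ikt}$ and $\omega_k=(2\pi|k|)^s\theta^{-1/2}$. If $y=1$, then $G^\circ e_k=\omega_k^{-2}e_k$. Letting $\theta\to\infty$ and using (5.8) and (5.9), we get $\kappa_{s,r}\ge\kappa_s$ for every $r$.

Now let $y$ be bounded and bounded away from zero. Let $z_k\ge0$ be a random variable such that $z_k^2/\omega_k^2$ follows the spectral measure of $G^\circ$ at $e_k$. Then

$$D^\circ(m)=\sum_{k\ne0}E(1-\omega_k/z_k)_+^2,\qquad Ez_k^2=\int y,\qquad Ez_k^{-2}\le\int\frac1y . \tag{5.10}$$

The first identity computes the trace in the Fourier basis. The second follows from $\|K^{\circ*}e_k\|_{L_2(m)}^2=(2\pi k)^{-2s}\int m$. For the inequality, note that $e_k=K^\circ v$ with $v=(2\pi ik)^se_k/m$, so that

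$$\|(G^\circ)^{-1/2}e_k\|_2^2\le\int|v|^2m=\omega_k^2\int\frac1y .$$

*A scalar inequality.* Define

$$\psi(\omega)=(\omega-\tfrac12)_+^2\quad(0<\omega\le1),\qquad \psi(\omega)=\tfrac14\big(\omega-\sqrt{\omega^2-1}\big)^2\quad(\omega\ge1).$$

We claim that, for all $\omega,z>0$,

$$(1-\omega/z)_+^2\le(1-\omega)_+^2+\omega(1-\omega)_+(z^2-1)+\psi(\omega)(z-1/z)^2 . \tag{5.11}$$

If $\omega\le1/2$, the right side equals $(1-\omega)(1-2\omega+\omega z^2)\ge0$. Subtracting $(1-\omega/z)^2$ from it leaves

$$\omega z^{-2}(z-1)^2\{(1-\omega)(z+1)^2-1\}.$$

This is nonnegative for $z\ge\omega$, because $(1-\omega)(1+\omega)^2\ge1$. For $z<\omega$ the left side of (5.11) is zero.

If $1/2\le\omega\le1$, the right side equals $\{(z+1/z)/2-\omega/z\}^2$, and $(z+1/z)/2\ge1$.

If $\omega\ge1$, put $b=\omega-\sqrt{\omega^2-1}$, so that $\omega=(b+1/b)/2$. Then

$$\frac b2\Big(z-\frac1z\Big)-\Big(1-\frac\omega z\Big)=\frac{(bz-1)^2}{2bz}\ge0 .$$

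This proves (5.11).

*Part (i).* Substituting $\omega=\cosh t$ on $[1,\infty)$ gives $\int_0^\infty\psi=1/24+1/12=1/8$. The function $\psi(\omega)-\frac34\omega(1-\omega)_+$ therefore has integral zero. It changes sign once, from negative to positive, so its integral against the nonincreasing weight $\omega^{1/s-1}$ is at most zero. By (5.9),

$$\frac1\pi\int_0^\infty\psi(\xi^s)\,d\xi\le\frac34\cdot\frac{\kappa_s}{2s}.$$

Insert (5.11) into (5.10), with $m^{[l]}$ in place of $m$. This replaces $\theta$ by $l^{2s}\theta$ and leaves $\int y$ and $\int1/y$ unchanged. Divide by $l$ and let $l\to\infty$. The Riemann sums converge, since $\psi$ is continuous and $\psi(\omega)=O(\omega^{-2})$. By (5.8),

$$D(\theta y)\le\kappa_s\theta^{1/(2s)}\Big\{1+\frac1{2s}\int\Psi(y)\Big\},\qquad \Psi(y)=y-1+\frac{3(y-1)^2}{4y}. \tag{5.12}$$

For every $y\ge0$,

$$\Psi\big(\max(y,\tfrac35)\big)\le\frac{y^5-1}5 . \tag{5.13}$$

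For $y\le3/5$ this holds because $\Psi(3/5)=-1/5$. For $y\ge3/5$ we have $y(y^3+2y^2+3y+4)>15/4$, and hence

$$\frac{y^5-1}5-\Psi(y)=(y-1)^2\Big\{\frac{y^3+2y^2+3y+4}5-\frac3{4y}\Big\}\ge0 .$$

Given a nonzero bounded $m$, take $\theta=\|m\|_5$ and $y=m/\theta$, so that $\int y^5=1$. Monotonicity of $D$, (5.12) and (5.13) give

$$D(m)\le D\big(\theta\max(y,\tfrac35)\big)\le\kappa_s\theta^{1/(2s)}.$$

Since $\beta=5$ corresponds to $r=5/3$, this shows that $\kappa_{s,5/3}=\kappa_s$. Lemma 1(d) extends the inequality to all of $L_5$.

*Part (iii).* The lower bound was proved above. Since $\kappa_{s,r}$ is nonincreasing in $r$, it suffices to bound $\kappa_{s,1}$. By Lemma 1(a) we may assume that $m$ is bounded away from zero. Take $\theta=\int m$, so that $Ez_k^2=1$.

When $\omega_k\le1/2$, inequality (5.11) bounds the $k$th term of (5.10) by $(1-\omega_k)^2$. For the other terms we use $F(\mu)\le\mu/16$, which gives the bound $\omega_k^{-2}/16$. Passing to the limit as before, with $\xi_0=2^{-1/s}$,

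$$\kappa_{s,1}\le\frac1\pi\int_0^{\xi_0}(1-\xi^s)^2d\xi+\frac1{16\pi}\int_{\xi_0}^\infty\xi^{-2s}d\xi=\kappa_s\,2^{-1/s}\,\frac{4s+1}{4s-2}.$$

*Part (ii).* For bounded $m$, the norm $\|m\|_\beta$ is continuous and nondecreasing in $\beta$. Hence $\{r:\kappa_{s,r}=\kappa_s\}$ is a closed interval $[r_s,2]$, and $r_s\le5/3$ by part (i). It remains to show that $\kappa_{s,r}=\kappa_s$ with $r<2$ forces $\beta>9/8$, which is the same as $r>18/17$.

Take $m(t)=(\pi l)^{2s}(1+2\epsilon\cos2\pi lt)$ with $0<\epsilon<1/2$. In the Fourier basis, $G^\circ$ splits into blocks indexed by the residue classes modulo $l$. For $0<k<l/2$ put $\xi=2k/l$. Up to phases, the compression of $G^\circ$ to $e_k$ and $e_{k-l}$ is

$$\begin{pmatrix}\xi^{-2s}&\epsilon\,\xi^{-s}(2-\xi)^{-s}\\ \epsilon\,\xi^{-s}(2-\xi)^{-s}&(2-\xi)^{-2s}\end{pmatrix}.$$

Let $\mu_\epsilon(\xi)$ be its larger eigenvalue. The blocks of $k$ and of $-k$, for $0<k<l/2$, are all distinct, and each has an eigenvalue at least $\mu_\epsilon(2k/l)$. Letting $l\to\infty$ and using (5.8), we obtain

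$$\kappa_{s,r}\,\|1+2\epsilon\cos2\pi t\|_\beta^{1/(2s)}\ge\frac1\pi\int_0^1F(\mu_\epsilon(\xi))\,d\xi . \tag{5.14}$$

As $\epsilon\to0$, the norm on the left is $1+(\beta-1)\epsilon^2+o(\epsilon^2)$. On the right, $\mu_\epsilon(\xi)\ge\xi^{-2s}$, and for each $\xi\in(0,1)$,

$$\frac{F(\mu_\epsilon(\xi))-F(\xi^{-2s})}{\epsilon^2}\longrightarrow\frac{\xi^{3s}(1-\xi^s)}{(2-\xi)^{2s}-\xi^{2s}}\ge\xi^s(1-\xi^s)\frac{\xi^{4s}}{1-\xi^{4s}},$$

where we used $2-\xi\le1/\xi$.

Suppose that $\kappa_{s,r}=\kappa_s$. Apply Fatou's lemma in (5.14), use (5.9), and substitute $\omega=\xi^s$. We find that $\beta-1$ is at least the mean of $\omega^4/(1-\omega^4)$ under the density proportional to $\omega^{1/s}(1-\omega)$ on $(0,1)$. The function is increasing, so dropping the increasing factor $\omega^{1/s}$ from the density can only lower the mean. Thus

$$\beta-1\ge2\int_0^1\frac{\omega^4}{(1+\omega)(1+\omega^2)}\,d\omega=\frac\pi4+\frac{\log2}2-1>\frac18 .$$

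This completes the proof. $\square$
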